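# HOW MANY SAMPLES DOES A WARM START NEED WHEN OPTIMA ARE NOT UNIQUE?

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm-starting algorithm is fast when its prediction is close to *some* optimal solution. Recent work (Anonymous, 2027) determines the *computational* cost of learning such predictions for bipartite min-cost perfect matching and maximum flow. We ask about the *statistical* cost. With unique optima, $O(1/\varepsilon^2)$ samples give excess error $\varepsilon$ per coordinate, in any dimension. We show that if every instance has at most $2^H$ optimal solutions, then $O((1+H)\log^2(2/\varepsilon)/\varepsilon^2)$ samples suffice. Our main result is that the factor $H$ is nearly unavoidable, both for matching duals with $\ell_0$ error and for maximum flows with $\ell_1$ error: for any fixed $\delta>0$ and all $\varepsilon\le H^{-\delta}$, every learner needs $H^{1-\delta}/\varepsilon^2$ samples. In particular, constant additive error in dimension $d$ takes $d^{3-o(1)}$ samples, against $O(d^2)$ with unique optima. These are exactly the two learning problems shown NP-hard in that work, and its two tractable problems need only $O(1/\varepsilon^2)$ samples. Our lower bounds make the distance to the set of optima act as the decoder of a locally decodable code.

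## 1 Introduction

Suppose you solve a flow or assignment problem on the same network every day, and you want to start each computation from a good guess. How many past instances must you see before your guess is nearly as good as the best one?

The running time of a warm-starting algorithm is bounded in terms of the distance from a prediction $x\in\mathbb Z^d$ to an optimal solution (Dinitz et al., 2021; Chen et al., 2022; Davies et al., 2023; Polak & Zub, 2024). If each instance $I\sim\mathcal D$ has a unique optimum $y(I)$, the quantity to minimize is

$$\mathbb E_{I\sim\mathcal D}\,\|x-y(I)\|. \tag{†}$$

In general an instance has a set $\mathcal Y^*(I)$ of optima, and the relevant quantity is

$$R_{\mathcal D}(x):=\mathbb E_{I\sim\mathcal D}\,\eta(I,x),\qquad \eta(I,x):=\min_{y\in\mathcal Y^*(I)}\|x-y\|. \tag{‡}$$

Anonymous (2027) studies empirical risk minimization (ERM) for (‡), and remarks in a footnote that passing from (†) to (‡) leaves the sample complexity unchanged. Indeed, the usual union bound applies to both. For bounded entries, it gives constant additive error from $O(d^3)$ samples.

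For (†), however, that bound is loose: $O(d^2)$ samples suffice (Khodak et al., 2022). The objective is a sum over coordinates, and each sample is informative about all of them. In (‡) the minimum couples the coordinates. This leads to our question:

*Does having many optimal solutions make good predictions harder to learn, even with unlimited computation, and by how much?*

### 1.1 Summary of our contributions

We compare with the best prediction in the box $\mathcal X=\{-C,\dots,C\}^d$, where $C$ also bounds the costs or capacities. For flows we keep only the nonnegative part of the box. The scale of the error is $\Delta=dC$ for $\ell_1$ and $\Delta=d$ for $\ell_0$.

A *learner* knows the graph, receives $k$ independent samples from $\mathcal D$, and outputs an integer vector $\hat x$. It may be randomized and computationally unbounded. It is *$\varepsilon$-accurate* on a class of instances if, for every distribution $\mathcal D$ on that class,

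$$\mathbb E\,R_{\mathcal D}(\hat x)\le\min_{x\in\mathcal X}R_{\mathcal D}(x)+\varepsilon\Delta .$$

An instance has *ambiguity at most $H$* if some set of at most $2^H$ optimal solutions contains a closest optimum for every $x\in\mathcal X$. This holds in particular if there are at most $2^H$ optima. It always holds with $H=d\log_2(2C+1)$, even for the infinite sets of optimal duals.

**Theorem 1.** *For the $\ell_0$ or the $\ell_1$ error and $0<\varepsilon\le1$, ERM over $\mathcal X$ is $\varepsilon$-accurate on instances of ambiguity at most $H$ with $O\big((1+H)\log^2(2/\varepsilon)/\varepsilon^2\big)$ samples.*

This holds for any optimization problem, and is proved in Appendix A. The rest of the paper determines when the factor $H$ is needed.

- For dual solutions of bipartite min-cost perfect matching:
  - With the $\ell_1$ error, $O(1/\varepsilon^2)$ samples suffice for every $H$ (Proposition 2).
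  - With the $\ell_0$ error, every learner needs $H^{1-\delta}/\varepsilon^2$ samples, even for costs in $\{0,\dots,12\}$ (Theorem 3).
- For primal solutions of maximum flow:
  - With the $\ell_1$ error, every learner needs $H^{1-\delta}/\varepsilon^2$ samples, even for capacities in $\{0,1\}$ (Theorem 8).
  - With the optimality-violation error of Anonymous (2027), $O(1/\varepsilon^2)$ samples suffice for every $H$ (Proposition 9).

The lower bounds hold for every fixed $\delta>0$, large $H$, and all $\varepsilon\le H^{-\delta}$. They are our main results; the two propositions use standard arguments and complete the comparison. Taking $H=\Theta(d)$ and $\varepsilon=1/d$ shows that the $O(d^3)$ union bound is tight for both hard problems, up to a factor $d^{o(1)}$.

**Main idea.** The error $\eta(I,\cdot)$ is 1-Lipschitz. For a lower bound, each of nearly $d$ hidden bits must therefore affect the error through nearly all coordinates of the prediction. We arrange that the best predictions are codewords of a locally decodable code, and that the expected error evaluates the decoder's parity checks. Our instances compute only counts and pairwise comparisons, and a suitable mixture of the two cancels everything except the parity (Lemma 6).

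### 1.2 Related work

Dinitz et al. (2021) and Polak & Zub (2024) prove $\tilde O(C^2d^3)$ sample bounds for constant additive error. Khodak et al. (2022) save a factor of $d$ for (†) using online gradient descent. Sakaue & Oki (2023) extend that approach to an $\ell_\infty$-type distance from the convex hull of the optima. Le et al. (2026) prove a minimax lower bound for warm starts, measured by squared distance to a single designated optimum. We know of no earlier lower bound that separates (‡) from (†).

The closest work in technique is by Briët et al. (2017). They show that locally decodable codes (Katz & Trevisan, 2000) are essentially equivalent to distributions of smooth functions whose sample means converge slowly in the uniform norm. Using decoders as losses is their idea. Feldman (2016) uses codes to make ERM fail in stochastic convex optimization, and Cheng et al. (2026) study sample complexity with integer variables for general classes of objectives. These works design their losses freely, whereas ours must be distances to the optima of matching or flow instances. Also, failure of uniform convergence or of ERM does not rule out other learners.

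The logarithmic dependence on the number of optima in Theorem 1 parallels the dependence on bag size in multiple-instance learning (Sabato & Tishby, 2012).

### 1.3 Open problems

**Constant accuracy.** Our nearly linear bounds require polynomially small $\varepsilon$. For constant $\varepsilon$ we prove only a superpolylogarithmic bound, for matching (Corollary 7). Is the true answer polynomial in the dimension?

**Exact ERM for matching with $\ell_1$ error.** Proposition 2 uses gradient descent. Does the exact ERM algorithm of Anonymous (2027) succeed with $\mathrm{poly}(\log n,1/\varepsilon)$ samples? For general convex losses ERM can need linearly many (Feldman, 2016).

## 2 Bipartite min-cost perfect matching

Let $G=(L\sqcup R,E)$ be a bipartite graph with vertex set $V$, $|V|=n$, that has a perfect matching. An instance is a cost vector $c\in\{0,\dots,C\}^E$. Its optimal duals $\mathcal Y^*(c)$ are the vectors $y\in\mathbb Z^V$ that maximize $\sum_v y_v$ subject to $y_u+y_v\le c_{uv}$ for all $uv\in E$. The algorithm of Dinitz et al. (2021) depends on the $\ell_1$ error, and that of Chen et al. (2022) on the $\ell_0$ error.

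### 2.1 Few samples suffice for matching with $\ell_1$ error

We combine the gradient method of Khodak et al. (2022) and Sakaue & Oki (2023) with rounding at a common random threshold, as in Hazan & Kale (2012).

**Proposition 2.** *For the $\ell_1$ error there is an $\varepsilon$-accurate learner that uses $\lceil1/\varepsilon^2\rceil$ samples.*

*Proof.* Negate the coordinates in $R$. By complementary slackness, the fractional optimal duals then form a polyhedron $P(c)$ defined by constraints $p_u-p_v\le a$ with $a\in\mathbb Z$. Let $\bar\eta(c,p)$ be the $\ell_1$ distance from $p\in\mathbb R^V$ to $P(c)$. It is convex, it is $\sqrt n$-Lipschitz in $\ell_2$, and it is at most $\eta(c,p)$ at integer points.

The box $[-C,C]^V$ has Euclidean radius $C\sqrt n$. Projected stochastic gradient descent with $k$ samples therefore finds a point $\bar p$ with expected excess $\bar\eta$-error at most $nC/\sqrt k$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14).

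Output $\lfloor\bar p+\tau\mathbf 1\rfloor$, with $\tau$ uniform in $[0,1)$. This rounding maps each $P(c)$ into its own integer points and preserves $\ell_1$ distances in expectation. Hence the expected error of the output on $c$ is at most $\bar\eta(c,\bar p)$. □

### 2.2 Lower bound for matching with $\ell_0$ error

**Theorem 3.** *For every $\delta>0$ there is $H_0$ such that the following holds for all $d\ge H\ge H_0$ and $0<\varepsilon\le H^{-\delta}$. On some complete bipartite graph with between $d/2$ and $d$ vertices, and with $C=12$, every learner that is $\varepsilon$-accurate for the $\ell_0$ error on instances of ambiguity at most $H$ uses at least $H^{1-\delta}/\varepsilon^2$ samples.*

We need three lemmas, which we reuse for flows. For $z\in\{0,1\}^N$ and $B\subseteq[N]$, write $z(B)=\sum_{x\in B}z_x$.

For odd $q$, a *$(K,N,q,M)$-code* consists of a codeword $z^\sigma\in\{0,1\}^N$ for each $\sigma\in\{0,1\}^K$, and a family $\mathcal M_i$ of $M$ disjoint $q$-subsets of $[N]$ for each $i\in[K]$, such that

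$$z^\sigma(B)\equiv\sigma_i\pmod 2\qquad\text{for all }\sigma,\ i,\text{ and }B\in\mathcal M_i.$$

The following are Reed–Muller codes and the matching-vector codes of Efremenko (2012). Appendix B derives them in this form.

**Lemma 4.** *(a) For every $r\ge1$ and every power of two $Q\ge4$, there is a code with $N=Q^r$, $q=Q-1$, $M\ge Q^{r-1}$ and $K\ge(Q-1)^r/r!$.*

*(b) For every large $D$, there is a code with $N=15^{D+1}$, $q=15$, $M=N/225$ and $K=\exp(\Omega(\log^2D/\log\log D))$.*

Fix a code, and define

$$b_i(z):=\frac1M\sum_{B\in\mathcal M_i}(-1)^{z(B)}\in[-1,1].$$

**Lemma 5.** *Suppose we have $\beta>0$, a prediction $x(z)\in\mathcal X$ for each $z\in\{0,1\}^N$, and a distribution of instances $\mathcal D_{i,\xi}$ for each $i\in[K]$ and $\xi\in\{0,1\}$, such that:*

1. *$R_{\mathcal D_{i,\xi}}(x(z))=A_{i,\xi}-\beta(-1)^\xi b_i(z)$, where $A_{i,\xi}$ does not depend on $z$.*
2. *For every integer vector $x$ there is a possibly random $z$ with $\mathbb E_z R_{\mathcal D_{i,\xi}}(x(z))\le R_{\mathcal D_{i,\xi}}(x)$ for all $i,\xi$.*

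*Let $0<\theta\le\beta/4$. Then a learner with expected excess error at most $\theta$ on every mixture of the $\mathcal D_{i,\xi}$ uses more than $K\beta^2/(64\theta^2)$ samples.*

The proof is Assouad's method (see Yu, 1997) and appears in Appendix C.

The hypotheses survive *copying*. Suppose we replace each coordinate by $\ell$ copies, so that the new optima are exactly the $\ell$-fold repetitions of the old ones. The error of $(x^1,\dots,x^\ell)$ is then at least $\sum_j\eta(I,x^j)$, with equality when all $x^j$ coincide. So condition 1 holds with $\ell\beta$ in place of $\beta$. Condition 2 follows by applying the old condition to a uniformly random $x^j$.

The next identity produces the parities in condition 1.

**Lemma 6.** *Let $|B|=q$ be odd and $\xi\in\{0,1\}$. Choose $j\in[q]$ uniformly, and let $a$ be the element of $\{j-1,j\}$ with parity $\xi$. Let $\mathcal P$ be a uniformly random family of $(q-1)/2$ disjoint pairs in $B$. Then for every $z\in\{0,1\}^B$,*

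$$\mathbb E\,|z(B)-a|+\mathbb E\sum_{\{u,v\}\in\mathcal P}\mathbf 1[z_u\ne z_v]=\frac q2-\frac{(-1)^{\xi+z(B)}}{2q}.$$

*Proof.* Put $w=z(B)$. Since $a=j-\frac12+\frac12(-1)^{j+\xi}$, we have

$$|w-a|=\big|w-j+\tfrac12\big|\mp\tfrac12(-1)^{j+\xi},$$

with the minus sign for $j\le w$ and the plus sign for $j>w$. Summed over $j$, the first terms give $(w^2+(q-w)^2)/2=q^2/2-w(q-w)$. Exactly one of the two ranges of $j$ has odd length, and in either case the second terms give $-\frac12(-1)^{\xi+w}$. Hence

$$\mathbb E\,|w-a|=\frac q2-\frac{w(q-w)}q-\frac{(-1)^{\xi+w}}{2q}.$$

The second expectation in the lemma equals $\frac{q-1}2\cdot w(q-w)/\binom q2=w(q-w)/q$. □

*Proof of Theorem 3.* Start with the complete bipartite graph with $|L|=|R|=2N$. Identify $[N]$ with a subset of $L$, the *code vertices*. Call the other $3N$ vertices *anchors*. We use the coordinates $p_u=y_u-4$ for $u\in L$ and $p_v=-y_v$ for $v\in R$. Adding the same integer to all entries of $p$ changes no error. The prediction $x(z)$ has $p=z$ on the code vertices and $p=0$ on the anchors.

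**Partition instances.** Take *labels* $h\in\{0,\dots,4\}^V$ and a partition of $V$ in which every part has equally many left and right vertices. For $u\in L$ and $v\in R$, set

$$c_{uv}=4-h_u+h_v+4\cdot\mathbf 1[u,v\text{ lie in different parts}]\in\{0,\dots,12\}.$$

Within a part, the dual constraints read $p_u+h_u\le p_v+h_v$. Up to a constant, the dual objective is $\sum_{L}(p+h)-\sum_R(p+h)$. Each part contributes at most $0$ to this sum, with equality exactly when $p+h$ is constant on the part. The feasible vector $p=-h$ attains $0$. Thus $p$ is optimal if and only if $p+h$ is constant on each part and these constants differ by at most $4$.

Consequently, whenever $p+h\in\{0,\dots,4\}^V$, the $\ell_0$ error of $p$ is

$$\sum_{\text{parts }S}\Big(|S|-\max_\tau\,\big|\{v\in S:p_v+h_v=\tau\}\big|\Big). \tag{1}$$

We use three kinds of partition instances.

- *Count instance $(i,a)$.* Each $B\in\mathcal M_i$ forms a part together with $q$ right vertices. The vertices of $B$ and $a$ of these right vertices have label $0$, and the other $q-a$ have label $1$. For $x(z)$, this part contributes $q-|z(B)-a|$ to (1).
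- *Pair instance $\mathcal P$,* for a family $\mathcal P$ of disjoint pairs of code vertices. Each $\{u,v\}\in\mathcal P$ forms a part together with two right vertices, labelled $3$ and $4$. The labels of $u,v$ are $0$ and $1$ in random order. For $x(z)$, this part contributes $3-\frac12\mathbf 1[z_u\ne z_v]$ in expectation.
- *Anchor instance $t\in\{0,1\}$.* There is a single part. Anchors have label $t$ and code vertices have label $0$. So $p$ is optimal exactly when, for some $\tau$, it equals $\tau$ on the anchors and $\tau+t$ on the code vertices.

In the first two kinds, each remaining left vertex has label $0$ and forms a part with a remaining right vertex of label $3$. Such a part contributes $1$ for every $z$. In an anchor instance, the best $\tau$ for $x(z)$ is $0$, since any other choice disagrees on all $3N$ anchors. So the errors of $x(z)$ on the two anchor instances sum to $N$.

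**The distributions.** Define $\mathcal D_{i,\xi}$ as follows.

- With probability $4/5$, take a uniformly random anchor instance.
- With probability $1/15$, take the count instance $(i,a)$, with $a$ drawn as in Lemma 6 for parity $1-\xi$.
- With probability $2/15$, take a pair instance, with pairs drawn inside each $B\in\mathcal M_i$ as in Lemma 6.

Both expectations of Lemma 6 enter the expected error with coefficient $-1/15$. Therefore condition 1 of Lemma 5 holds with $\beta=M/(30q)$.

**Other predictions do not help.** Let $p\in\mathbb Z^V$, and let $\tau_0,\tau_1$ be its best values of $\tau$ in the two anchor instances.

If $\tau_0=\tau_1$, shift $p$ so that both are $0$. Let $e$ be the number of anchors with $p_v\ne0$ plus the number of code vertices with $p_v\notin\{0,1\}$. Then $p$ is at Hamming distance $e$ from some $x(z)$, and its two anchor errors sum to at least $N+e$.

If $\tau_0\ne\tau_1$, every anchor is wrong in at least one of the two instances, so the two errors sum to at least $3N$. Take $z=0$, which is at Hamming distance $e\le4N$ from $p$.

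In both cases the sum is at least $N+e/2$. Replacing $p$ by $x(z)$ thus saves at least $\frac45\cdot\frac e4=\frac e5$ on the anchor instances. By the triangle inequality, it loses at most $\frac15\cdot e$ on the others. This proves condition 2.

**Parameters.** Fix an integer $r>4/\delta$. Use Lemma 4(a) with the largest power of two $Q$ such that $24Q^r\le H$. Replace each vertex by $\ell=\lfloor d/(4N)\rfloor$ copies with the same label and part. By the description of the optima above, this is copying in the sense defined after Lemma 5. The new graph has $n=4N\ell\in[d/2,d]$ vertices.

The entries of an optimal $p$ differ by at most $8$. If such a $p$ agrees anywhere with a prediction in $\mathcal X$, all its entries lie in $[-24,24]$. So the optima in this range include a closest one for every prediction in $\mathcal X$. There are at most $49^{4N}\le2^H$ of them, and the ambiguity is at most $H$.

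Finally, $\ell\beta/n=M/(120qN)\ge1/(120Q^2)$. For large $H$ this is at least $4H^{-\delta}$, so Lemma 5 applies with $\theta=\varepsilon n$. It gives

$$k>\frac{K}{64\,(120Q^2)^2\,\varepsilon^2}=\Omega_r\!\left(\frac{H^{1-4/r}}{\varepsilon^2}\right),$$

which is at least $H^{1-\delta}/\varepsilon^2$ for large $H$. □

**Corollary 7.** *There is a constant $\varepsilon_0>0$ such that, for infinitely many $n$, every $\varepsilon_0$-accurate learner for the $\ell_0$ error on the $n$-vertex complete bipartite graph, with $C=12$, uses $(\log n)^{\Omega(\log\log n/\log\log\log n)}$ samples.*

*Proof.* Use the same construction with the code of Lemma 4(b) and $\ell=1$. Then $\beta/n$ is an absolute constant and $D=\Theta(\log n)$. Lemma 5 with $\theta=\beta/4$ gives $k>K/4$. □

## 3 Maximum flow

Let $G$ be a directed graph with $m$ edges, a source $s$ and a target $t$. An instance is a capacity vector $c\in\{0,\dots,C\}^m$, and its optima are the integral maximum flows. As in Davies et al. (2023), a prediction $\hat f\in\mathbb Z_{\ge0}^m$ need not be a flow.

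The $\ell_1$ distance to the polytope of fractional maximum flows is convex, so gradient descent learns a *fractional* prediction for it from $O(1/\varepsilon^2)$ samples. For matching duals, rounding was free. For flows, integrality can cost almost a factor of $m$ in samples.

**Theorem 8.** *For every $\delta>0$ there is $H_0$ such that the following holds for all $d\ge H\ge H_0$ and $0<\varepsilon\le H^{-\delta}$. On some graph with between $d/2$ and $d$ edges, and with $C=1$, every learner that is $\varepsilon$-accurate for the $\ell_1$ error on instances with at most $2^H$ integral maximum flows uses at least $H^{1-\delta}/\varepsilon^2$ samples.*

Edges in parallel realize the first term of Lemma 6, and edges in series realize the second. A permutation network lets all instances share one sparse graph. The proof is in Appendix D.

Anonymous (2027) avoids NP-hardness by minimizing the *optimality-violation error*, a tighter bound on the running time of the algorithm of Davies et al. (2023). This error has the form

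$$g_1(\hat f)+g_2(c)+\sum_e\max\{0,\hat f_e-c_e\},$$

where $g_1$ accounts for flow conservation and the value of $\hat f$, and $g_2$ is the maximum flow value. The same change also removes the statistical obstacle.

**Proposition 9.** *For the optimality-violation error, ERM on $k$ samples has expected excess error at most $mC/(2\sqrt k)$.*

*Proof.* The term $g_2$ affects neither the minimizers nor the excess error, so drop it. We have $\max\{0,\hat f_e-c_e\}=\sum_{0\le j<\hat f_e}\mathbf 1[c_e\le j]$, and the indicators with $j\ge C$ always equal $1$. So for all $\hat f$ simultaneously, the empirical and true errors differ by at most

$$\sum_e\sum_{j=0}^{C-1}\big|\widehat{\Pr}[c_e\le j]-\Pr[c_e\le j]\big|,$$

where $\widehat\Pr$ denotes empirical frequency. Each summand has expectation at most $1/(2\sqrt k)$. The expected empirical error of the ERM output is at most the true error of any fixed prediction, and the claim follows. □

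## A Proof of Theorem 1

We first write both distances as inner products. For $\ell_0$, let $\phi(a)\in\mathbb R^{2C+1}$ be the basis vector indexed by $a$ if $|a|\le C$, and $0$ otherwise. For $\ell_1$, let

$$\phi(a)=(2C)^{-1/2}\big(\operatorname{sign}(a-j-\tfrac12)\big)_{j=-C}^{C-1}.$$

Put $\Phi(x)=d^{-1/2}(\phi(x_1),\dots,\phi(x_d))$, a vector of Euclidean norm at most $1$. In both cases, for $x\in\mathcal X$ and $y\in\mathbb Z^d$,

$$\|x-y\|/\Delta=a_y-\langle\Phi(x),\Phi(y)\rangle,$$

where $a_y$ does not depend on $x$.

Fix samples $I_1,\dots,I_k$. Let $Y_j$ be a set of at most $2^H$ optima of $I_j$, as in the definition of ambiguity. Define the seminorm

$$\|w\|_*=\Big(\frac1k\sum_{j=1}^k\max_{y\in Y_j}\langle w,\Phi(y)\rangle^2\Big)^{1/2}.$$

Consider the functions $F_x(I)=(\eta(I,x)-\eta(I,0))/\Delta\in[-1,1]$ for $x\in\mathcal X$. The empirical $L_2$ distance between $F_x$ and $F_{x'}$ is at most $\|\Phi(x)-\Phi(x')\|_*$.

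For a standard Gaussian vector $g$, each maximum in $\|g\|_*$ is over at most $2^H$ squared Gaussians of variance at most $1$. Hence $\mathbb E\|g\|_*=O(\sqrt{1+H})$. The dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986) states that the Euclidean unit ball is covered by $\exp(O((\mathbb E\|g\|_*)^2/\tau^2))$ balls of $\|\cdot\|_*$-radius $\tau$. So the empirical $L_2$ covering numbers of $\{F_x\}$ satisfy $\log\mathcal N(\tau)=O((1+H)/\tau^2)$.

By Dudley's bound in truncated form (Srebro et al., 2010), for each $\alpha\in(0,1)$ the empirical Rademacher complexity of $\{F_x\}$ is at most

$$4\alpha+\frac{12}{\sqrt k}\int_\alpha^1\sqrt{\log\mathcal N(\tau)}\,d\tau=4\alpha+O\Big(\sqrt{\tfrac{1+H}k}\,\log\tfrac1\alpha\Big).$$

By symmetrization, the expected excess error of ERM, divided by $\Delta$, is at most twice the expected Rademacher complexity. Taking $\alpha=\varepsilon/16$ completes the proof. □

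## B Proof of Lemma 4

For a finite field $\mathbb F$ of characteristic $2$, fix an additive map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$.

(a) Let $\mathbb F=\mathbb F_Q$. The polynomials of total degree at most $Q-2$ form a space of functions on $\mathbb F^r$ of dimension $K=\binom{r+Q-2}r\ge(Q-1)^r/r!$. So there are points $x_1,\dots,x_K$ at which their values can be prescribed freely. Let $P_\sigma$ be the polynomial with $P_\sigma(x_i)=\sigma_i$ for all $i$, and put $z^\sigma_x=\varphi(P_\sigma(x))$.

Since $\sum_{\lambda\in\mathbb F}\lambda^j=0$ for $0\le j\le Q-2$, the values of $P_\sigma$ on any line sum to $0$. Let $\mathcal M_i$ consist of the lines through $x_i$, with $x_i$ removed. These are $(Q^r-1)/(Q-1)\ge Q^{r-1}$ disjoint sets of size $Q-1$, and $z^\sigma$ has parity $\sigma_i$ on each.

(b) Grolmusz (2000) constructs $K=\exp(\Omega(\log^2D/\log\log D))$ pairs $u_i,v_i\in\mathbb Z_{15}^{D-1}$ such that $\langle u_j,v_i\rangle=0$ if and only if $i=j$. Append a coordinate $0$ to each $u_i$ and $1$ to each $v_i$, so that $v_i$ has order $15$.

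Let $g$ generate $\mathbb F_{16}^*$. Define $P_\sigma(x)=\sum_j\sigma_jg^{\langle u_j,x\rangle}$ and $z^\sigma_{(x,\lambda)}=\varphi(\lambda P_\sigma(x))$ for $(x,\lambda)\in\mathbb Z_{15}^D\times\mathbb F_{16}^*$. Summing geometric series gives

$$\sum_{a\in\mathbb Z_{15}}P_\sigma(x+av_i)=\sigma_i\,g^{\langle u_i,x\rangle}.$$

For each of the $15^{D-1}$ cosets $x+\mathbb Z_{15}v_i$, put the set $(x+\mathbb Z_{15}v_i)\times\{g^{-\langle u_i,x\rangle}\}$ into $\mathcal M_i$. These sets are disjoint, and $z^\sigma$ has parity $\sigma_i$ on each. □

## C Proof of Lemma 5

Let $\gamma=4\theta/\beta\le1$. For $\sigma\in\{0,1\}^K$, define $\mathcal D_\sigma$ as follows. Choose $i\in[K]$ uniformly. Set $\xi=\sigma_i$ with probability $(1+\gamma)/2$, and $\xi=1-\sigma_i$ otherwise. Then sample from $\mathcal D_{i,\xi}$. By condition 1,

$$R_{\mathcal D_\sigma}(x(z))=A_\sigma-\frac{\gamma\beta}K\sum_i(-1)^{\sigma_i}b_i(z)$$

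for some constant $A_\sigma$. The prediction $x(z^\sigma)$ has error $A_\sigma-\gamma\beta$.

By condition 2, we may assume that the learner outputs $x(\hat z)$ for some $\hat z$. We may also reveal to it the pair $(i,\xi)$ behind each sample. Given these pairs, the instances are independent of $\sigma$.

Draw $\sigma$ uniformly and fix $i$. Condition on the other bits of $\sigma$ and on the indices of all samples, and suppose $k_i$ samples have index $i$. The data depend on $\sigma_i$ only through $k_i$ coin tosses with success probability $(1\pm\gamma)/2$. The two possible laws have Bhattacharyya coefficient $(1-\gamma^2)^{k_i/2}$. Their total variation distance is therefore at most

$$\sqrt{1-(1-\gamma^2)^{k_i}}\le\gamma\sqrt{k_i}.$$

Since $|b_i|\le1$, we obtain $\mathbb E[(-1)^{\sigma_i}b_i(\hat z)]\le\gamma\,\mathbb E\sqrt{k_i}\le\gamma\sqrt{k/K}$.

So for some $\sigma$ the expected excess error is at least $\gamma\beta(1-\gamma\sqrt{k/K})$. If $k\le K/(4\gamma^2)=K\beta^2/(64\theta^2)$, this is at least $\gamma\beta/2=2\theta>\theta$. □

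## D Proof of Theorem 8

Fix a $(K,N,q,M)$-code with $q\ge3$.

**The graph.** Take $N$ vertex-disjoint *code edges*, indexed by $[N]$, and $2N$ *spare vertices*. The *terminals* are $s$, $t$, the spare vertices and the endpoints of the code edges. Give $s$ a total of $2N$ outgoing *ports*, and give $t$ a total of $N$ incoming ports. Give every other terminal $q$ ports of each kind.

For $P$ a power of two, the Beneš network is a layered acyclic graph with $P$ inputs, $P$ outputs and $O(P\log P)$ edges. Every bijection from its inputs to its outputs is realized by vertex-disjoint paths (Beneš, 1964; Leighton, 1992, Section 3.2).

Add two disjoint copies of this network, with $P=O(qN)$ at least the number of ports. In each copy, an outgoing port is an edge from its terminal to an input reserved for that port. An incoming port is an edge from a reserved output to its terminal. The graph has $m_0=O(qN\log N)$ edges.

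A *link* is a path from one terminal to another through one copy of the network. All links have the same length $\Lambda$. Any collection of connections that respects the numbers of ports can be realized, in either copy, by internally disjoint links.

**Gadgets.** Each gadget uses its own spare vertices.

- *Count gadget $(B,a)$,* for $|B|=q$ and $0\le a\le q$. Take a spare vertex $o$. For each code edge in $B$, link $s$ to its tail and its head to $o$. Add $a$ links from $o$ to $t$. A maximum flow uses any $a$ of the code edges, and $3a$ links.
- *Series gadget $S$,* for $|S|\in\{1,2\}$. Take a spare vertex $o$ and link it to $t$. Join $s$ to $o$ by two routes of $|S|+1$ links each. One route passes through the code edges in $S$, and the other through $|S|$ further spare vertices. A maximum flow uses all or none of $S$, and $|S|+2$ links.

To form an instance, partition the code edges into gadgets. There are enough ports and spare vertices for any such partition. Realize all links in one of the two networks, chosen uniformly at random. The code edges and the edges of these links get capacity $1$, and all other edges get capacity $0$.

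The edges of capacity $1$ form an acyclic graph in which the gadgets meet only at $s$ and $t$. So a maximum flow makes an independent choice in each gadget. It is determined by its values on the code edges, and there are at most $2^N$ integral maximum flows.

Let $x(z)$ equal $z$ on the code edges and $0$ elsewhere. A count gadget contributes $3a\Lambda+|z(B)-a|$ to its error. A series gadget contributes

$$(|S|+2)\Lambda+\min\{z(S),\,|S|-z(S)\}.$$

The minimum is $0$ if $|S|=1$, and it is $\mathbf 1[z_u\ne z_v]$ if $S=\{u,v\}$.

**The distributions.** Define $\mathcal D_{i,\xi}$ as follows.

- With probability $1/2$, draw $a$ as in Lemma 6 for parity $\xi$, and use the count gadgets $(B,a)$ for $B\in\mathcal M_i$.
- With probability $1/2$, draw pairs inside each $B\in\mathcal M_i$ as in Lemma 6, and use a series gadget for each pair.

In both cases, each remaining code edge forms its own series gadget. By Lemma 6, condition 1 of Lemma 5 holds with $\beta=M/(4q)$.

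**Other predictions do not help.** Clipping a prediction to $\{0,1\}^{m_0}$ increases no error. Each non-code edge belongs to just one of the two networks or its ports, so it has capacity $0$ with probability at least $1/2$. Lowering its predicted value from $1$ to $0$ decreases the error by $1$ whenever its capacity is $0$. Otherwise it increases the error by at most $1$. We can therefore zero these edges one at a time without increasing the expected error. This proves condition 2.

**Parameters.** Fix an integer $r\ge10/\delta$. Use Lemma 4(a) with the largest power of two $Q$ such that $Q^{r+2}\le H$. For large $H$ we have $N\le m_0\le Q^{r+2}\le H$, and hence $\beta/m_0\ge1/(4Q^4)\ge4H^{-\delta}$.

Subdivide each edge into a path of $\ell=\lfloor d/m_0\rfloor$ edges with the same capacity. This is copying in the sense defined after Lemma 5, and it leaves the number of maximum flows unchanged. The new graph has $m=\ell m_0\in[d/2,d]$ edges. Lemma 5 with $\theta=\varepsilon m$ gives

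$$k>\frac K{64\,(4Q^4)^2\,\varepsilon^2}=\Omega_r\!\left(\frac{H^{1-10/(r+2)}}{\varepsilon^2}\right),$$

which is at least $H^{1-\delta}/\varepsilon^2$ for large $H$. □
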